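# Optimal funds for the maximum absolute deviation model, and the distance from cotype 2 spaces to the cube

Claude

*Autonomous unpublished manuscript*

**Abstract** The maximum absolute deviation $w_\infty$ of a portfolio is used in place of its mean absolute deviation $w$ because it leads to closed form dynamic strategies. This paper determines, up to absolute constants, how accurate the replacement can be made by regrouping the assets. Every market of $n$ assets with integrable returns and no riskless combination is spanned by $n$ funds, possibly containing short positions, for which $C^{-1}w_\infty\le w\le C\sqrt n\,w_\infty$. The order $\sqrt n$ cannot be improved in any such market. More generally, every $n$-dimensional normed space with bounded cotype 2 constant is at Banach–Mazur distance of order $\sqrt n$ from $\ell_\infty^n$. This removes the logarithm from a 1981 estimate of Davis, Milman and Tomczak-Jaegermann. The proof rests on an auxiliary theorem which finds exactly orthogonal matrices in convex sets. That theorem also gives, for every fixed $d$, uniformly bounded orthonormal bases of homogeneous holomorphic polynomials on the unit sphere of $\mathbb C^d$.

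**Keywords** Portfolio optimization · Maximum absolute deviation · Banach–Mazur distance · Cotype · Orthogonal matrices

**Mathematics Subject Classification** 91G10 · 46B07 · 52A21 · 60B20

## 1 Introduction

How much is lost when the risk of a portfolio is replaced by a simpler function is a basic question in portfolio selection. It matters most over several periods. Li and Ng (2000) solved the dynamic mean-variance problem in closed form, but the mean absolute deviation (MAD) of Konno and Yamazaki (1991),
$$w(x)=E\Big|\sum_{j=1}^n (R_j-ER_j)x_j\Big|,$$
is harder to handle. Cai et al. (2000) proposed the maximum absolute deviation
$$w_\infty(x)=\max_{1\le j\le n}E|(R_j-ER_j)x_j|.$$
With this function, Yu et al. (2010) and Yu and Wang (2012) obtained explicit multiperiod strategies with control of bankruptcy.

The link between the two functions in those papers is the inequality $w\le nw_\infty$. For arbitrary assets the factor $n$ is sharp, and there is no converse, since large individual risks may cancel. See Mattner (2008) for sharp bounds that use only individual absolute moments.

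An investor is free, however, to regroup the assets into funds and apply the model to the funds. Such regrouping is common when risk is measured by variance (Meucci 2009). Here one wants two properties. The risk of one fund should not be removable by positions in the others, and risks spread over the funds should add up at most by the square root law. Independent normal returns have both. We ask whether every market has a system of funds with both, with constants that depend neither on the distribution nor on $n$.

In geometric terms, this concerns the Banach–Mazur distance from a subspace of $L_1$ to $\ell_\infty^n$. The order $\sqrt n$ was obtained for $\ell_1^n$ by Gurarii et al. (1966), and for spaces with a symmetric basis by Tomczak-Jaegermann (1983). It fails for general norms (Szarek 1990; Tikhomirov 2019). For spaces of cotype 2, which include the subspaces of $L_1$, Davis et al. (1981) obtained $\sqrt n$ up to a logarithmic factor by random rotations; see also Benyamini and Gordon (1981). To our knowledge, this factor has not been removed even for subspaces of $L_1$. It is inherent in a purely random rotation. For $\ell_1^n$ one avoids it with a Hadamard matrix, but a general space offers no such algebraic structure.

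In this paper, we show that such funds exist whenever the returns are integrable, no combination of them is riskless, and the funds may sell short. We also remove the logarithm for all spaces with bounded cotype 2 constant. The main new tool is Theorem A.2: if a normalized Gaussian matrix is close on average, in operator norm, to a compact symmetric convex set, then a fixed multiple of that set contains an orthogonal matrix.

Exact orthogonality has two further consequences. When the returns have bounded Mahalanobis distance, the funds can be made uncorrelated, with constants depending on that bound. Moreover, the homogeneous holomorphic polynomials on the unit sphere of $\mathbb C^d$ have orthonormal bases bounded uniformly in the degree. Bourgain (1985, 2016) proved this for $d=2$ and $d=3$ and left higher dimensions open. Marzo and Ortega-Cerdà (2015) obtained orthonormal systems filling any fixed proportion less than one of the dimension.

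The paper is arranged as follows. Section 2 sets up the model and gives the lower bound. Section 3 states the auxiliary theorem and derives the main results from it. Section 4 gives an algorithm and an example, and Sect. 5 concludes. The auxiliary theorem is proved in the Appendix.

## 2 Notations and model

A prime denotes transposition and $|\cdot|$ the Euclidean norm. The letter $C$ denotes absolute constants, which may change from line to line. A standard Gaussian vector in $\mathbb R^n$ is denoted by $g$.

Consider $n$ assets with integrable return vector $R$ and mean $r$. It is assumed throughout that no nonzero linear combination of the returns is almost surely constant. The MAD of the amounts $a\in\mathbb R^n$,
$$\rho(a)=E|a'(R-r)|, \tag{2.1}$$
is then a norm. We shall also allow other norms $\rho$ as risk functions.

A *system of funds* is a basis $b_1,\dots,b_n$ of $\mathbb R^n$ in which the entries of each $b_j$ sum to one. Entries may be negative. If the amount $x_j$ is invested in fund $j$, put
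$$q_j=\rho(b_j),\quad w(x)=\rho\Big(\sum_jx_jb_j\Big),\quad w_\infty(x)=\max_jq_j|x_j|,\quad w_2(x)=\Big(\sum_jq_j^2x_j^2\Big)^{1/2}.$$
For (2.1) and the standard basis, $w$ and $w_\infty$ are the functions of Sect. 1.

The Banach–Mazur distance $d(\rho,\ell_\infty^n)$ is the least $D$ for which some basis $c_1,\dots,c_n$ satisfies $\max_j|x_j|\le\rho(\sum_jx_jc_j)\le D\max_j|x_j|$ for all $x$.

The *cotype 2 constant* of $\rho$ is the least $\gamma\ge1$ such that
$$\Big(\sum_i\rho(a_i)^2\Big)^{1/2}\le\gamma\,E\rho\Big(\sum_i\epsilon_ia_i\Big) \tag{2.2}$$
for all finite families $(a_i)$, where the $\epsilon_i$ are independent fair signs. For the MAD, $\gamma\le\sqrt2$ by Khintchine's inequality (Szarek 1976) and Minkowski's inequality. The same bound holds for Gini's mean difference and for the $L_p$ deviations with $1\le p\le2$.

The following standard observation limits what any system of funds can achieve.

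**Proposition 1** *For every system of funds there are nonzero $x,y\ge0$ with*
$$w(x)=w_\infty(x),\qquad w(y)\ge\frac{\sqrt n}{2\gamma}\,w_\infty(y).$$
*Moreover, $d(\rho,\ell_\infty^n)\ge\sqrt n/\gamma$.*

*Proof* Let $x$ be a position in one fund. By (2.2), $\rho(\sum_j\epsilon_jb_j/q_j)\ge\sqrt n/\gamma$ for some signs. The terms with one of the two signs have a sum of norm at least $\sqrt n/(2\gamma)$, which gives $y$. For the last claim, apply (2.2) to the basis in the definition of the distance. □

The next proposition disposes of the requirement that each fund costs one unit.

**Proposition 2** *Suppose that a basis $c_1,\dots,c_n$ satisfies*
$$\Lambda^{-1}\max_j|x_j|\le\rho\Big(\sum_jx_jc_j\Big)\le|x|,\qquad x\in\mathbb R^n. \tag{2.3}$$
*Then $d(\rho,\ell_\infty^n)\le\Lambda\sqrt n$, and some system of funds satisfies $w_\infty\le2\Lambda w$ and $w\le2\Lambda w_2$.*

*Proof* The first claim follows from $|x|\le\sqrt n\max_j|x_j|$. The costs of the $c_j$ are not all zero. Hence there is an orthogonal matrix $O$, arbitrarily close to $I$, such that all $\tilde c_j=\sum_iO_{ij}c_i$ have nonzero cost. We can choose it so that (2.3) holds for $(\tilde c_j)$ with $2\Lambda$. Then $(2\Lambda)^{-1}\le\rho(\tilde c_j)\le1$, which gives both inequalities for this basis. They are unaffected when each $\tilde c_j$ is divided by its cost. □

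## 3 Optimal funds for the portfolio model

Our first theorem matches the lower bound in every market.

**Theorem 1** *Let $\rho$ be the MAD (2.1). There is a system of funds such that, for all $x\in\mathbb R^n$,*
$$C^{-1}w_\infty(x)\le w(x)\le Cw_2(x)\le C\sqrt n\,w_\infty(x). \tag{3.1}$$
*Conversely, if any system satisfies $\alpha w_\infty\le w\le\bar\alpha w_\infty$ for all $x\ge0$, with $\alpha>0$, then $\bar\alpha/\alpha\ge\sqrt{n/8}$.*

To prove it, we consider an auxiliary problem: to place a multiple of an orthonormal basis inside a given convex set.

**Theorem 2** *Let $K=-K\subset\mathbb R^n$ be compact and convex. Suppose that a random vector $Y\in K$, defined on the same probability space as $g$, satisfies*
$$E(Yg')=I,\qquad E(YY')\preceq\beta^2I \tag{3.2}$$
*with $\beta\ge1$. Then there is an orthonormal basis $f_1,\dots,f_n$ such that*
$$\sqrt n\,f_j\in C\log(2\beta)\,K,\qquad j=1,\dots,n.$$

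The proof is given in the Appendix. For the MAD, a suitable $Y$ can be written down explicitly.

**Lemma 1** *Let $\mu$ be a measure on the unit sphere of $\mathbb R^n$ with $\int uu'\,d\mu=I$. There is an orthonormal basis $(f_j)$ such that*
$$C^{-1}\max_j|f_j'z|\le\frac1{\sqrt n}\int|u'z|\,d\mu\le|z|,\qquad z\in\mathbb R^n.$$

*Proof* The mass of $\mu$ is $n$, so the second inequality is Cauchy–Schwarz. Let $K$ be the convex body with support function $\sqrt{\pi/2}\int|u'z|\,d\mu$, and put
$$Y=\sqrt{\pi/2}\int\operatorname{sgn}(u'g)\,u\,d\mu .$$
Then $Y\in K$ and $E(Yg')=\int uu'\,d\mu=I$.

Write $\arcsin t=\sum_{k\ge1}a_kt^k$, where $a_k\ge0$ and $\sum_ka_k=\pi/2$. Since $E[\operatorname{sgn}(u'g)\operatorname{sgn}(v'g)]=\frac2\pi\arcsin(u'v)$, we have
$$E(z'Y)^2=\sum_ka_k\Big|\int(u'z)\,u^{\otimes k}\,d\mu\Big|^2 .$$
For a tensor $H$ of order $k$,
$$\int\langle H,u^{\otimes k}\rangle^2d\mu\le\int|H(u,\cdot)|^2d\mu=|H|^2.$$
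By duality and Cauchy–Schwarz, each integral in the series has norm at most $|z|$. Thus (3.2) holds with $\beta^2=\pi/2$, and Theorem 2 gives the first inequality. □

*Proof of Theorem 1* By the theorem of Lewis (1978) on subspaces of $L_1$, there is an invertible matrix $A$ such that
$$\xi=A(R-r)\quad\text{satisfies}\quad\sqrt n\,E\frac{\xi\xi'}{|\xi|}=I, \tag{3.3}$$
the fraction being zero when $\xi=0$. Let $\mu$ be the image of the measure $\sqrt n\,|\xi|\,dP$ under $\xi/|\xi|$. Then $\int uu'\,d\mu=I$ and $\int|u'z|\,d\mu=\sqrt n\,\rho(A'z)$. By Lemma 1, the basis $c_j=A'f_j$ satisfies (2.3) with $\Lambda=C$. Propositions 2 and 1 give the two assertions. □

Under an additional assumption, the funds can also be made uncorrelated.

**Theorem 3** *Let $\rho$ be the MAD. Suppose that $R$ has covariance matrix $\Sigma$ and that $(R-r)'\Sigma^{-1}(R-r)\le\theta^2n$ almost surely. Then there is a system of funds with pairwise uncorrelated returns for which (3.1) holds with $C\theta$ in place of $C$.*

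*Proof* Put $\xi=\Sigma^{-1/2}(R-r)$, so that $E\xi\xi'=I$ and $|\xi|\le\theta\sqrt n$. Apply Lemma 1 to the image of $|\xi|^2dP$ under $\xi/|\xi|$. It gives an orthonormal basis with
$$\max_j|f_j'z|\le C\theta\,E|\xi'z|,\qquad z\in\mathbb R^n. \tag{3.4}$$
Also $E|\xi'z|\le|z|$. Hence $c_j=\Sigma^{-1/2}f_j$ satisfies (2.3) with $\Lambda=C\theta$. The returns $c_j'R$ have identity covariance, so they remain uncorrelated after the rotation and rescaling in Proposition 2. □

We now turn to a general risk function.

**Theorem 4** *Every norm $\rho$ on $\mathbb R^n$ with cotype 2 constant $\gamma$ has a basis satisfying (2.3) with $\Lambda=C\gamma\log(2\gamma)$. In particular,*
$$\frac{\sqrt n}{\gamma}\le d(\rho,\ell_\infty^n)\le C\gamma\log(2\gamma)\sqrt n .$$

*Proof* Let $K$ be the convex body with support function $\rho$. Choose coordinates in which the ellipsoid of least volume containing $K$ is the ball of radius $\sqrt n$. Then $\rho(a)\le\sqrt n|a|$. By the theorem of John (1948), $I$ belongs to the compact set
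$$\mathcal M=\operatorname{conv}\{\zeta\zeta':\zeta\in K\}.$$

We first show that for each invertible $\Sigma\in\mathcal M$ there is an odd measurable map $\psi:\mathbb R^n\to K$ with
$$E[\psi(g)g']=(2\gamma)^{-1}\Sigma^{1/2}. \tag{3.5}$$
The matrices $E[\psi(g)g']$, over all measurable $\psi$ with values in $K$, form a compact convex set. Its support function at a matrix $A$ is $E\rho(Ag)$. Write $\Sigma=\sum_ip_i\zeta_i\zeta_i'$ as a convex combination, and put $v_i=\Sigma^{-1/2}\zeta_i$. Then $\sum_ip_iv_iv_i'=I$, and
$$\operatorname{tr}(\Sigma^{1/2}A)=\sum_ip_i\zeta_i'Av_i\le\Big(\sum_ip_i\,\rho(Av_i)^2\Big)^{1/2}\le\gamma\sqrt{\pi/2}\;E\rho(Ag).$$
The last step uses (2.2), followed by Jensen's inequality to replace signs by Gaussian variables. Separation gives (3.5), and we may replace $\psi$ by its odd part.

The covariance of $\psi(g)$ need not be bounded by a fixed multiple of $\Sigma$. We correct this with a geometric series, in the spirit of Maurey's extrapolation argument. Put $\Sigma_0=I$. Given $\Sigma_k$, choose $\psi_k$ by (3.5) and put $\Sigma_{k+1}=E[\psi_k(g)\psi_k(g)']$. This matrix lies in $\mathcal M$, and it is invertible by (3.5). With independent copies $g_k$ of $g$, define
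$$S=\sum_{k\ge0}4^{-k}\Sigma_k\succeq I,\qquad \tilde g=S^{-1/2}\sum_{k\ge0}2^{-k}\Sigma_k^{1/2}g_k,\qquad Y=2\gamma S^{-1/2}\sum_{k\ge0}2^{-k}\psi_k(g_k).$$
Then $\tilde g$ is standard Gaussian, $Y\in4\gamma S^{-1/2}K$, and $E(Y\tilde g')=I$. The terms $\psi_k(g_k)$ are independent and centered, so
$$E(YY')=4\gamma^2S^{-1/2}\Big(\sum_{k\ge0}4^{-k}\Sigma_{k+1}\Big)S^{-1/2}\preceq16\gamma^2I.$$
By Theorem 2 there is an orthonormal basis with $y_j=\sqrt n\,S^{1/2}f_j\in\Lambda K$, where $\Lambda=C\gamma\log(2\gamma)$. Therefore
$$\Lambda^{-1}\max_j|y_j'a|\le\rho(a)\le\sqrt n\,|S^{1/2}a|=\Big(\sum_j(y_j'a)^2\Big)^{1/2}.$$
The basis dual to $(y_j)$ satisfies (2.3). □

Next consider the multiperiod model. Let the return vectors of periods $1,\dots,T$ be independent, each satisfying the assumptions of Sect. 2. In each period choose funds by Theorem 1. Let $x_t$ be the amounts invested in them, which may depend on the past, and let $V_t$ be the resulting self-financed wealth. Write $w_{t,\infty}$ for the maximum absolute deviation in period $t$, and $E_{t-1}$, $P_{t-1}$ for conditioning on the past.

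**Corollary 1** *Every such strategy satisfies*
$$C^{-1}\sum_{t=1}^Tw_{t,\infty}(x_t)\le\sum_{t=1}^TE_{t-1}|V_t-E_{t-1}V_t|\le C\sqrt n\sum_{t=1}^Tw_{t,\infty}(x_t).$$
*For any disaster level $v_t<E_{t-1}V_t$,*
$$P_{t-1}(V_t\le v_t)\le\frac{C\sqrt n\,w_{t,\infty}(x_t)}{E_{t-1}V_t-v_t}.$$

*Proof* Apply (3.1) conditionally on the past, and then Markov's inequality. □

Thus, when the model of Yu and Wang (2012) is applied to these funds, the factor $n$ in its bankruptcy estimate becomes $C\sqrt n$. Its total risk also bounds the total conditional MAD from both sides.

We close the section with an application outside finance. The unit sphere of $\mathbb C^d$ carries its uniform probability measure.

**Corollary 2** *For all $d,k\ge1$, the homogeneous holomorphic polynomials of degree $k$ have an $L_2$-orthonormal basis whose members are bounded by $C2^d$ on the sphere.*

*Proof* Let $m_1,\dots,m_n$ be the normalized monomials, where $n=\binom{k+d-1}{d-1}$. They are orthonormal, and
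$$\sum_im_i(\omega)m_i(\zeta)=n\Big(\sum_l\omega_l\zeta_l\Big)^k.$$
For $\zeta$ uniform on the sphere, $\xi=\sqrt2(\operatorname{Re}m_i(\zeta))_i$ satisfies $E\xi\xi'=I$ and $|\xi|\le\sqrt{2n}$. By (3.4), a real orthonormal basis $(f_j)$ satisfies
$$\Big|\sum_if_{ji}z_i\Big|\le C\,E\Big|\sum_iz_im_i(\zeta)\Big| \tag{3.6}$$
for real $z$. Conjugating the coefficients of a polynomial preserves its $L_1$ norm, so (3.6) holds for complex $z$ with twice the constant.

The polynomials $p_j=\sum_if_{ji}m_i$ form an orthonormal basis. Taking $z_i=m_i(\omega)$ with $|\omega|=1$ gives
$$|p_j(\omega)|\le Cn\,E|\zeta_1|^k=C\prod_{i=1}^{d-1}\frac{k+i}{k/2+i}\le C2^{d-1}.$$
The last computation is that of Ryll and Wojtaszczyk (1983). □

## 4 Algorithm

Theorem 1 needs only approximate orthogonality. If the market has finitely many scenarios, with probabilities $p_s$, suitable funds can be found as follows.

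**Algorithm**

Step 0: Choose $A$ as in (3.3). Let $\xi_s$ be the value of $\xi$ in scenario $s$.

Step 1: Draw a uniformly distributed orthogonal matrix $U$.

Step 2: Solve the following semidefinite program, where $\|\cdot\|$ is the operator norm and $M_j$ is the $j$th column of $M$:
$$\begin{cases}\min\ \lambda\\ \text{s.t. }\ \|M-U\|\le1/2,\\ \qquad M_j=\sum_sp_s\phi_{sj}\xi_s,\quad|\phi_{sj}|\le\lambda\quad\text{for all }s,j.\end{cases}$$

Step 3: Let $c_1,\dots,c_n$ be the columns of $\frac12A'(M')^{-1}$. Normalize them as in Proposition 2.

The basis $(c_j)$ always satisfies (2.3) with $\Lambda=2\lambda$. Indeed, for $z=\frac12(M')^{-1}x$ we have $\rho(\sum_jx_jc_j)=E|\xi'z|\le|z|\le|x|$ and $|x_j|=2|M_j'z|\le2\lambda E|\xi'z|$.

Moreover, $\lambda\le C$ with probability at least $2/3$. The body in Lemma 1 is here
$$K=\sqrt{\pi n/2}\,\Big\{\sum_sp_s\phi_s\xi_s:|\phi_s|\le1\Big\}.$$
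For large $n$, the claim follows from Theorem A.1 and (A.6) below. For bounded $n$ we can take $M=U$, because $K$ contains the unit ball.

*Example 1* Let $n=4$. Suppose that one asset, chosen uniformly, deviates from its mean by $\pm0.04$ with equal probabilities, while the others do not deviate. Then $\rho(a)=0.01\sum_j|a_j|$. The assets are uncorrelated, yet $w/w_\infty$ ranges over $[1,4]$.

Let fund $j$ hold $-1/2$ in asset $j$ and $1/2$ in each other asset. The matrix $B$ of these funds is orthogonal, with entries $\pm1/2$. Hence $2\max_j|x_j|\le\sum_i|(Bx)_i|\le2|x|$. Since $q_j=0.02$, we obtain $w_\infty\le w\le w_2\le2w_\infty$. Theorem 1 provides a substitute for this Hadamard construction in a market with no symmetry.

## 5 Conclusion

For optimally chosen funds, maximum absolute deviation approximates MAD within a factor of order $\sqrt n$, and this order is exact in every market considered here. The same holds for every risk norm with bounded cotype 2 constant.

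The construction uses the joint distribution of returns and allows short positions inside the funds. We have not optimized the absolute constants, and those given by the proof are large. The best dependence on $\gamma$ in Theorem 4 remains to be determined.

## Appendix

We prove Theorem 2 in two stages. First we approximate a Gaussian matrix by a matrix with columns in a multiple of $K$. Then we show that such an approximation yields an exactly orthogonal matrix.

For $n\times n$ matrices, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, nuclear and Frobenius norms, and $\langle A,B\rangle=\operatorname{tr}(A'B)$. Distances between matrices are in operator norm, and $\mathcal B$ is its unit ball. The matrix $G$ has independent standard Gaussian entries, so $E\|G\|\le2\sqrt n$.

We use Gaussian concentration, hypercontractivity and the Sudakov–Fernique comparison (see Ledoux and Talagrand 1991), together with three published results.

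**(F1)** (Tikhomirov 2018, with $p=4$ and $N=2n$.) Let $X\in\mathbb R^n$ be centered, with identity covariance and $\|z'X\|_{L_4}\le3|z|$ for all $z$. The matrix whose columns are $2n$ independent copies $X_i$ has norm at most $C(\sqrt n+\max_i|X_i|)$ with probability at least $1-1/n$.

**(F2)** (Powers and Størmer 1970.) If $A,B\succeq0$, then $\|A^{1/2}-B^{1/2}\|_2^2\le\|A-B\|_1$.

**(F3)** (Bhatia 1997, Sect. X.2.) With $|A|=(A'A)^{1/2}$, one has $\||A|-|B|\|_1^2\le2\|A+B\|_1\|A-B\|_1$.

**Theorem A.1** *For each $\varepsilon>0$ there are $n_0(\varepsilon)$ and $C(\varepsilon)$ with the following property. Under the assumptions of Theorem 2, let $\mathcal K$ be the set of matrices with all columns in $C(\varepsilon)\log(2\beta)K/\sqrt n$. If $n\ge n_0(\varepsilon)$, then*
$$E\operatorname{dist}(G/\sqrt n,\mathcal K)\le\varepsilon.$$

*Proof* Fix a small $\delta\in(0,1)$. Let $\psi(g)$ be the odd part of $E(Y|g)$. It lies in $K$ and satisfies (3.2), so its Hermite component of degree one is $g$.

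We suppress the higher components by Pisier's device for bounding the $K$-convexity constant (see Pisier 1989). By Bernstein's inequality, the derivative at zero of a polynomial of degree at most $m$ is bounded by $4m$ times its maximum modulus on $[-\frac14,\frac14]$. Hence there is a finitely supported signed measure $\sigma$ on this interval, of total variation at most $4m$, with
$$\int\tau\,d\sigma=1,\qquad\int\tau^kd\sigma=0\quad(2\le k\le m).$$
The function $\psi_\tau(y)=E\psi(\tau y+\sqrt{1-\tau^2}\,g)$ takes values in $K$. Its component of degree $k$ is $\tau^k$ times that of $\psi$. Put
$$e_1(y)=y-\int\psi_\tau(y)\,d\sigma(\tau).$$
Then $e_1$ is odd and $y-e_1(y)\in4mK$. In degree $k$, the $L_4$ norm is at most $3^{k/2}$ times the $L_2$ norm. So for $|z|=1$,
$$\|z'e_1(g)\|_{L_4}\le4m\beta\sum_{k>m}(\sqrt3/4)^k\le4m\beta\,2^{-m}\le\delta$$
for a suitable $m\le C(\delta)\log(2\beta)$. In particular, $E|e_1(g)|^2\le\delta^2n$.

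Next we remove the large values of $|e_1|$. Let $e_0(y)$ be $y$ minus its nearest point in $4mK$. This map is odd and 1-Lipschitz, and $|e_0|\le|e_1|$. Define $e=e_1$ where $|e_1|\le\sqrt{\delta n}$, and $e=e_0$ elsewhere. The second case has Gaussian probability at most $\delta$. The map $e$ is odd, and $y-e(y)\in4mK$. Hölder's inequality and Gaussian concentration give, for $|z|=1$,
$$\|z'e(g)\|_{L_4}\le\delta+\delta^{1/8}\|z'e_0(g)\|_{L_8}\le C\delta^{1/8}=:\eta,$$
where we take $C\ge3$. Suppose that $2\log(2n)\le\delta n$. For $2n$ independent copies $g_i$, concentration of $|e_0|$ gives
$$E\max_i|e(g_i)|\le\sqrt{\delta n}+\delta\sqrt n+\sqrt{2\log(2n)}\le\eta\sqrt n.$$

Add to $e(g)/\eta$ an independent centered Gaussian vector so that the sum $X$ has identity covariance. Then (F1) applies, and $E\max_i|X_i|\le C\sqrt n$. The matrix with columns $X_i$ has expected squared Frobenius norm $2n^2$. The exceptional event in (F1) therefore contributes at most $\sqrt{2n}$ to its expected operator norm, which is thus at most $C\sqrt n$.

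By Jensen's inequality, the matrix with columns $e(g_1),\dots,e(g_n)$ has expected norm at most $C\eta\sqrt n$. Choose $\delta$ so that $C\eta\le\varepsilon$. □

For the second stage, we separate a matrix according to the size of its singular values. Define
$$\chi(a)=\operatorname{sgn}(a)\max\{0,\,1-||a|-2|\},\qquad\kappa=\int_0^\infty\chi(1/s)^2ds\in(0,1).$$
For a singular value decomposition $W=\sum_i\sigma_iu_iv_i'$ and $s>0$, put $W_s=\sum_i\chi(\sigma_i/s)u_iv_i'$. This operation commutes with transposition and with multiplication by orthogonal matrices. All integrals in $s$ are over $(0,\infty)$. Directly from the definition,
$$\int\|W_s\|_2^2\,ds=\kappa\|W\|_1,\qquad\int W_s'W_s\frac{ds}s\preceq(\log3)I,\qquad\int W_sW_s'\frac{ds}s\preceq(\log3)I. \tag{A.1}$$

**Lemma A.1** (1) *The map $\Phi_B(W)=\int W_sB'W_s\,ds$ satisfies*
$$\|\Phi_B(W)-\Phi_B(V)\|_2\le3\|B\|\,\|W-V\|_2.$$
(2) *If $\|W\|_1=\|V\|_1=1$, then $\int\|W_s-V_s\|_2^2\,ds\le56\|W-V\|_1^{1/2}$.*

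*Proof* We reduce to scalar inequalities by the joint distribution argument of Connes (1976). The derivative of $\chi(a/s)$ in $a$ has modulus $1/s$ for $|a|/3<s<|a|$ and vanishes otherwise, almost everywhere. Its squared norm is $\log3$ in $L_2(s\,ds)$ and $2/|a|$ in $L_2(ds)$. With $\varphi(a)=\operatorname{sgn}(a)\sqrt{|a|}$, Minkowski's inequality gives
$$\begin{aligned}\int(\chi(a/s)-\chi(b/s))^2s\,ds&\le(\log3)(a-b)^2,\\ \int(\chi(a/s)-\chi(b/s))^2\,ds&\le8(\varphi(a)-\varphi(b))^2.\end{aligned} \tag{A.2}$$
Let $\hat W=\begin{pmatrix}0&W\\W'&0\end{pmatrix}$. Since $\chi$ is odd, $\chi(\hat W/s)=\widehat{W_s}$. If $\hat W=\sum_ia_iP_i$ and $\hat V=\sum_jb_jQ_j$ are spectral decompositions, then for every real function $f$,
$$\|f(\hat W)-f(\hat V)\|_2^2=\sum_{i,j}(f(a_i)-f(b_j))^2\operatorname{tr}(P_iQ_j).$$
The weights are nonnegative, so (A.2) yields
$$\begin{aligned}\int\|W_s-V_s\|_2^2\,s\,ds&\le(\log3)\|W-V\|_2^2,\\ \int\|W_s-V_s\|_2^2\,ds&\le4\|\varphi(\hat W)-\varphi(\hat V)\|_2^2.\end{aligned} \tag{A.3}$$

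For (1), put $D_s=W_s-V_s$ and write the difference as $\int D_sB'W_s\,ds+\int V_sB'D_s\,ds$. For any matrix $H$, by (A.1) and (A.3),
$$\begin{aligned}\Big\langle H,\int D_sB'W_s\,ds\Big\rangle&\le\Big(\int\|HW_s'\|_2^2\frac{ds}s\Big)^{1/2}\Big(\int\|D_sB'\|_2^2\,s\,ds\Big)^{1/2}\\&\le(\log3)\|H\|_2\|B\|\,\|W-V\|_2.\end{aligned}$$
The other term has the same bound, and $2\log3<3$.

For (2), put $\Delta=\|W-V\|_1\le2$. We have $\varphi(\hat W)=\hat W_+^{1/2}-\hat W_-^{1/2}$, where $\hat W_\pm=(|\hat W|\pm\hat W)/2$. By (F2) and (F3),
$$\|\varphi(\hat W)-\varphi(\hat V)\|_2^2\le2\big(\|\hat W-\hat V\|_1+\||\hat W|-|\hat V|\|_1\big)\le2(2\Delta+4\sqrt\Delta)\le14\sqrt\Delta.$$
Now use (A.3). □

**Theorem A.2** *There is an absolute constant $\varepsilon>0$ with the following property. Let $n\ge8$, and let $\mathcal K=-\mathcal K$ be a compact convex set of $n\times n$ matrices with $E\operatorname{dist}(G/\sqrt n,\mathcal K)\le\varepsilon$. Then $13\mathcal K$ contains an orthogonal matrix.*

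We shall find an orthogonal matrix $U$ near $12\mathcal K$ at which every error splits into a part in a multiple of $\mathcal K$ and a part tangent to the orthogonal group. Errors can then be removed by iteration. For vectors, splitting and iteration of this kind go back to Kashin (1977) and Lyubarskii and Vershynin (2010).

*Proof* *Step 1: a uniform bound for a quadratic form.* Put
$$h(W)=\max_{M\in\mathcal K}\langle M,W\rangle,\qquad N(W)=h(W)+\varepsilon\|W\|_1,\qquad\mathcal W=\{W:N(W)\le1\}.$$
Thus $N$ is the support function of $\mathcal K+\varepsilon\mathcal B$. For $W\in\mathcal W$ we have $\langle G/\sqrt n,W\rangle\le1+\operatorname{dist}(G/\sqrt n,\mathcal K)/\varepsilon$. Hence
$$E\sup_{\mathcal W}\langle G,W\rangle\le2\sqrt n. \tag{A.4}$$
Define the symmetric bilinear form
$$J_W(A,B)=\langle A,\Phi_B(W)\rangle=\int\operatorname{tr}(A'W_sB'W_s)\,ds.$$
It is positively homogeneous of degree one in $W$. Since $E\operatorname{tr}(G'W_sG'W_s)=\|W_s\|_2^2$, we have $EJ_W(G,G)=\kappa\|W\|_1$. Let
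$$Z=\sup_{\mathcal W}\big(J_W(G,G)-\kappa\|W\|_1\big)\ge0.$$
With an independent copy $\tilde G$, Jensen's inequality and rotation invariance give
$$EZ\le E\sup_{\mathcal W}J_W(G+\tilde G,G-\tilde G)=2E\sup_{\mathcal W}\langle G,\Phi_{\tilde G}(W)\rangle.$$
Condition on $\tilde G$ and apply the Sudakov–Fernique comparison, using Lemma A.1(1). By (A.4),
$$EZ\le6\,E\|\tilde G\|\cdot2\sqrt n\le24n. \tag{A.5}$$

*Step 2: passage to an orthogonal matrix.* As in Marcus and Pisier (1981), write $G=UQ$ with $Q=(G'G)^{1/2}$. The factor $U$ is uniformly distributed on the orthogonal group and independent of $Q$. The law of $Q$ is invariant under orthogonal conjugation.

We have $E\operatorname{tr}Q^2=n^2$ and $E\operatorname{tr}Q^4=n^2(2n+1)\le3n^3$. By Hölder's inequality, $(E\operatorname{tr}Q)^2\ge n^3/3$, so $EQ=aI$ with $a\ge\sqrt{n/3}$. Jensen's inequality and (A.4) give $E\sup_{\mathcal W}\langle U,W\rangle\le4$. By Markov's inequality, with probability at least $2/3$,
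$$U\in12(\mathcal K+\varepsilon\mathcal B). \tag{A.6}$$
Let $E_Q$ denote integration over $Q$ for fixed $U$. By (A.5), $E_QZ\le72n$ also holds with probability at least $2/3$. Fix a matrix $U$ with both properties.

By orthogonal invariance,
$$E(Q_{ij}Q_{kl})=\alpha_1\delta_{ij}\delta_{kl}+\alpha_2(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}),$$
where $\alpha_1=E(Q_{11}Q_{22})\ge0$ and $\alpha_2=EQ_{12}^2\ge0$. From $\alpha_1n+\alpha_2(n^2+n)=n^2$ we get $\alpha_2\le1$. From $\alpha_1n^2+2\alpha_2n=E(\operatorname{tr}Q)^2\ge n^3/3$ we get $\alpha_1\ge n/4$. For every matrix $H$,
$$E\operatorname{tr}(QHQH)=\alpha_1\operatorname{tr}(H^2)+\alpha_2\|H\|_2^2+\alpha_2(\operatorname{tr}H)^2\ge\alpha_1\operatorname{tr}(H^2).$$
Take $H=U'W_s$ and integrate in $s$. For every $W$,
$$\alpha_1J_W(U,U)\le E_QJ_W(G,G)\le\kappa\|W\|_1+72n\,N(W).$$
Since $n\ge8$, it follows that
$$J_W(U,U)\le\frac\kappa2\|W\|_1+288N(W). \tag{A.7}$$

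*Step 3: splitting an arbitrary error.* Let $\|W\|_1=1$ and $H=U'W$. By (A.1) and Lemma A.1(2),
$$\kappa-J_W(U,U)=\frac12\int\|H_s-(H')_s\|_2^2\,ds\le28\|H-H'\|_1^{1/2}.$$
Suppose that $288\varepsilon\le\kappa/4$. Together with (A.7), this gives
$$\kappa/4\le288h(W)+28\|H-H'\|_1^{1/2}.$$
One of the two terms is at least $\kappa/8$. By homogeneity, there is an absolute constant $L\ge1$, independent of $\varepsilon$, such that for all $W$,
$$\|W\|_1\le L\Big(h(W)+\tfrac12\|U'W-W'U\|_1\Big).$$
Let $\mathcal S$ be the set of skew-symmetric matrices in $\mathcal B$. The support function of $U\mathcal S$ is $\frac12\|U'W-W'U\|_1$. So the last inequality says that
$$\mathcal B\subset L(\mathcal K+U\mathcal S). \tag{A.8}$$

*Step 4: removing the error.* We use the iteration of Graves (1950). Put $\delta=12\varepsilon$, and take $\varepsilon$ so small that also $L(\exp(2L\delta)-1)\le1/2$. We construct skew-symmetric matrices $A_k$ with
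$$U\exp(A_k)=M_k+D_k,\qquad\|D_k\|\le2^{-k}\delta.$$
By (A.6), we can start with $A_0=0$ and $M_0\in12\mathcal K$. At stage $k$, use (A.8) to write
$$D_k=B_k-US_k,\qquad B_k\in2^{-k}L\delta\,\mathcal K,\qquad S_k\in2^{-k}L\delta\,\mathcal S.$$
Set $A_{k+1}=A_k+S_k$ and $M_{k+1}=M_k+B_k$. Then
$$D_{k+1}=U\big(\exp(A_{k+1})-\exp(A_k)-S_k\big).$$
Both $A_k$ and $A_{k+1}$ have norm at most $2L\delta$. The exponential series therefore gives
$$\|D_{k+1}\|\le(\exp(2L\delta)-1)\|S_k\|\le2^{-k-1}\delta.$$
The matrices $A_k$ converge to a skew-symmetric matrix $A$. The orthogonal matrix $U\exp(A)=\lim M_k$ lies in $(12+2L\delta)\mathcal K\subset13\mathcal K$. □

*Proof of Theorem 2* Take $\varepsilon$ from Theorem A.2. If $n\ge\max\{8,n_0(\varepsilon)\}$, Theorems A.1 and A.2 give an orthogonal matrix whose columns form the required basis.

For smaller $n$, observe that
$$|z|^2=E[(z'Y)(z'g)]\le|z|\max_{y\in K}z'y.$$
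Thus $K$ contains the unit ball, and any orthonormal basis works once $C$ is large enough. □

## References

Benyamini, Y., Gordon, Y.: Random factorization of operators between Banach spaces. J. Anal. Math. **39**, 45–74 (1981)

Bhatia, R.: Matrix Analysis. Springer, New York (1997)

Bourgain, J.: Applications of the spaces of homogeneous polynomials to some problems on the ball algebra. Proc. Am. Math. Soc. **93**, 277–283 (1985)

Bourgain, J.: On uniformly bounded bases in spaces of holomorphic functions. Am. J. Math. **138**, 571–584 (2016)

Cai, X.Q., Teo, K.L., Yang, X.Q., Zhou, X.Y.: Portfolio optimization under a minimax rule. Manag. Sci. **46**, 957–972 (2000)

Connes, A.: Classification of injective factors. Ann. Math. **104**, 73–115 (1976)

Davis, W.J., Milman, V.D., Tomczak-Jaegermann, N.: The distance between certain $n$-dimensional Banach spaces. Isr. J. Math. **39**, 1–15 (1981)

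Graves, L.M.: Some mapping theorems. Duke Math. J. **17**, 111–114 (1950)

Gurarii, V.I., Kadec, M.I., Macaev, V.I.: Distances between finite-dimensional analogs of the $L_p$-spaces. Mat. Sb. **70**, 481–489 (1966)

John, F.: Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R. Courant, pp. 187–204. Interscience, New York (1948)

Kashin, B.S.: Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR Ser. Mat. **41**, 334–351 (1977)

Konno, H., Yamazaki, H.: Mean-absolute deviation portfolio optimization model and its applications to Tokyo stock market. Manag. Sci. **37**, 519–531 (1991)

Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer, Berlin (1991)

Lewis, D.R.: Finite dimensional subspaces of $L_p$. Stud. Math. **63**, 207–212 (1978)

Li, D., Ng, W.L.: Optimal dynamic portfolio selection: multiperiod mean-variance formulation. Math. Finance **10**, 387–406 (2000)

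Lyubarskii, Y., Vershynin, R.: Uncertainty principles and vector quantization. IEEE Trans. Inf. Theory **56**, 3491–3501 (2010)

Marcus, M.B., Pisier, G.: Random Fourier Series with Applications to Harmonic Analysis. Princeton University Press, Princeton (1981)

Marzo, J., Ortega-Cerdà, J.: Uniformly bounded orthonormal polynomials on the sphere. Bull. Lond. Math. Soc. **47**, 883–891 (2015)

Mattner, L.: Sums of norm spheres are norm shells and lower triangle inequalities are sharp. arXiv:0805.0314 (2008)

Meucci, A.: Managing diversification. Risk **22**(5), 74–79 (2009)

Pisier, G.: The Volume of Convex Bodies and Banach Space Geometry. Cambridge University Press, Cambridge (1989)

Powers, R.T., Størmer, E.: Free states of the canonical anticommutation relations. Commun. Math. Phys. **16**, 1–33 (1970)

Ryll, J., Wojtaszczyk, P.: On homogeneous polynomials on a complex ball. Trans. Am. Math. Soc. **276**, 107–116 (1983)

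Szarek, S.J.: On the best constants in the Khinchin inequality. Stud. Math. **58**, 197–208 (1976)

Szarek, S.J.: Spaces with large distance to $\ell_\infty^n$ and random matrices. Am. J. Math. **112**, 899–942 (1990)

Tikhomirov, K.: Sample covariance matrices of heavy-tailed distributions. Int. Math. Res. Not. **2018**, 6254–6289 (2018)

Tikhomirov, K.: On the Banach–Mazur distance to cross-polytope. Adv. Math. **345**, 598–617 (2019)

Tomczak-Jaegermann, N.: The Banach–Mazur distance between symmetric spaces. Isr. J. Math. **46**, 40–66 (1983)

Yu, M., Takahashi, S., Inoue, H., Wang, S.: Dynamic portfolio optimization with risk control for absolute deviation model. Eur. J. Oper. Res. **201**, 349–364 (2010)

Yu, M., Wang, S.: Dynamic optimal portfolio with maximum absolute deviation model. J. Glob. Optim. **53**, 363–380 (2012)
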